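# SOLVABILITY OF THE REDESCENDING *M*-ESTIMATING EQUATIONS OF MULTIVARIATE LOCATION AND SCATTER

Claude

*Autonomous unpublished manuscript*

The simultaneous $M$-estimating equations in $\mathbb R^p$ are studied for positive, continuous, redescending weights with sill $p+\nu$, $0<\nu<1$. If no affine subspace meets the concentration bound of Kent and Tyler with equality, the signed number of solutions is shown to be an alternating count of chains of subspaces that violate the bound. Hence samples of size $n\ge p+2$ in general position have a solution for all $\nu$ outside an explicit finite set. For the multivariate $t$ weights, a sample with no solution is constructed at every excluded value, and the best necessary bound on the mass of a subspace is found.

**1. Introduction.** An estimating equation can have roots even when the objective function behind it has no minimum. Conditions that guarantee a minimum may therefore be far from necessary for a root. This paper examines how far, for the redescending $M$-estimates of multivariate location and scatter.

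Let $y_1,\dots,y_n$ be a data set whose affine hull is $\mathbb R^p$, with empirical distribution $P_n$. Let $\mathscr P_p$ be the set of symmetric positive definite $p\times p$ matrices. A *solution* is a pair $(\mu,\Sigma)\in\Theta=\mathbb R^p\times\mathscr P_p$ satisfying the equations of Maronna (1976),

$$\mu=\operatorname{ave}\{u_1(s_i)y_i\}/\operatorname{ave}\{u_1(s_i)\},\tag{1.1}$$

$$\Sigma=\operatorname{ave}\{u_2(s_i)(y_i-\mu)(y_i-\mu)'\},\tag{1.2}$$

where $s_i=(y_i-\mu)'\Sigma^{-1}(y_i-\mu)$. If $u_1=u_2=2\rho'$, the solutions are the stationary points of

$$L(\mu,\Sigma)=\sum_{i=1}^n\rho(s_i)+\tfrac12 n\log|\Sigma|.\tag{1.3}$$

The limit $a$ of $su_2(s)$ as $s\to\infty$ is called the sill, and we write $a=p+\nu$. The main example is the multivariate $t$ likelihood, for which both weights equal

$$u_\nu(s)=(p+\nu)/(\nu+s).\tag{1.4}$$

Kent and Tyler (1991) proved that $L$ has a minimum under their Condition D\*, which requires

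$$P_n(H)<\frac{\nu+\dim H}{p+\nu}\tag{1.5}$$

for every proper affine subspace $H$. This relaxes the sample conditions of Maronna (1976) and Huber (1981). For the $t$ weights with $\nu>1$, Condition D\* is also necessary for a solution; see Dudley, Sidenko and Wang (2009). Further treatments of the location-scatter problem for $\nu\ge1$ are given by Dümbgen, Pauly and Schweizer (2015) and Laus and Steidl (2019).

The methods of these later papers do not cover $0<\nu<1$, where the likelihood can be multimodal [Gabrielsen (1982)]. In this range Kent and Tyler (1991, Section 4) identified two difficulties. First, (1.5) fails for every sample of size $n\le(p+\nu)/\nu$. Second, their necessary condition for the $t$ weights,

$$P_n(H)\le 1-\frac{\nu(p-\dim H)}{p+\nu},\tag{1.6}$$

is far from (1.5) when $\nu$ is small. We know of no later work that resolves either difficulty.

Section 2 gives a formula for the signed number of solutions. It holds for positive continuous redescending weights, provided no subspace gives equality in (1.5). Section 3 uses it to remove the sample size restriction for data in general position, apart from finitely many values of $\nu$ for each $n$ and $p$. For the $t$ weights, each of these values is shown to be a true exception. Section 4 replaces (1.6) by $P_n(H)<(1+\dim H)/(p+\nu)$ and shows that, for the $t$ weights, neither this threshold nor the one in (1.5) can be improved. Proofs are collected in Section 5.

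Several tools are borrowed. The embedding in $\mathbb R^{p+1}$ is that of Kent and Tyler (1991), and the normalized $t$ iteration is due to Kent, Tyler and Vardi (1994). Mäkeläinen, Schmidt and Styan (1981) applied Morse theory to the uniqueness of likelihood roots. The Cauchy–Binet analysis of a log-determinant follows Barthe (1998). Lemma 5.3 is a relative of the winding number description of moment maps by Karshon and Tolman (1993), and of the virtual polytopes of Pukhlikov and Khovanskii (1993).

**2. The signed number of solutions.** The following condition is assumed throughout. It involves no monotonicity, and the two weights need not be related.

CONDITION W. The functions $u_1$ and $u_2$ are positive and continuous on $[0,\infty)$. As $s\to\infty$, $s^{1/2}u_1(s)\to0$ and $su_2(s)\to a=p+\nu$, where $0<\nu<1$.

DEFINITION 2.1. A *flat* is a nonempty proper affine subspace spanned by data points. For a flat $H$, put

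$$d(H)=\nu+\dim H-aP_n(H).$$

Call $H$ *heavy* if $d(H)<0$ and *critical* if $d(H)=0$. Let $C_j$ be the number of chains $H_1\subsetneq\dots\subsetneq H_j$ of heavy flats, and define

$$\chi=1-C_1+C_2-\dots+(-1)^pC_p.\tag{2.1}$$

Condition D\* says that no flat is heavy or critical, in which case $\chi=1$.

Let $T:\Theta\to\Theta$ be one step of iterative reweighting. Its first component $\mu^+$ is the right side of (1.1), and its second is $\operatorname{ave}\{u_2(s_i)(y_i-\mu^+)(y_i-\mu^+)'\}$. The solutions are the fixed points of $T$. If they form a compact set, its *index* is the Brouwer degree of $\mathrm{id}-T$ on a relatively compact open neighborhood of that set. A nonzero index implies that a solution exists.

THEOREM 2.1. *Suppose Condition* W *holds and no flat is critical. Then the set of solutions of* (1.1) *and* (1.2) *is compact and has index $\chi$. In particular, a solution exists if $\chi\ne0$.*

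PROOF. See Section 5.

For continuously differentiable weights, call a solution *nondegenerate* if $I-DT$ is nonsingular there. If all solutions are nondegenerate, the theorem says that

$$\sum_{\text{solutions}}\operatorname{sign}\det(I-DT)=\chi,\tag{2.2}$$

so there are at least $|\chi|$ of them. When $u_1=u_2=2\rho'$, the operator $I-DT$ at a solution is a positive definite operator times the Hessian of $L$. The signs in (2.2) are then those of the Hessian determinants.

For $p=1$, $\chi$ is one minus the number of heavy atoms. In the absence of critical atoms, solutions can therefore fail to exist only when *exactly one* atom violates (1.5).

A solution for a sample with a heavy flat $H$ is never a global minimum of (1.3). Indeed, take $\mu\in H$, and let $\Sigma$ have eigenvalue 1 along $H$ and eigenvalue $\delta$ in the orthogonal directions. Then $2L/n=-\{d(H)+o(1)\}\log\delta\to-\infty$ as $\delta\to0$. This is the argument of Lemma 3.3 of Kent and Tyler (1991). Local minima can still occur, as Section 4 shows.

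**3. Samples in general position.** Suppose that any $p+1$ data points are affinely independent, and set

$$\kappa=\frac{n(1-\nu)}{n-p-\nu}.\tag{3.1}$$

The flats correspond to the subsets of $r$ observations, $1\le r\le p$, and such a flat has $d=(1-a/n)(r-\kappa)$. If $n=p+1$, all flats are heavy and $\chi=(-1)^p$, so a solution exists.

For $n\ge p+2$ we have $0<\kappa<n/(n-p)\le (p+2)/2$. The requirement $n>(p+\nu)/\nu$ of Kent and Tyler [1991, Lemma 3.1(iii)] is equivalent to $\kappa<1$. For solvability it is enough that $\kappa$ not be an integer.

THEOREM 3.1. *Let $n\ge p+2$, suppose $\kappa$ is not an integer, and put $m=\lfloor\kappa\rfloor$.*

(i) *Under Condition* W, *every sample in general position has a solution, and the index of its solution set is $(-1)^m\binom{n-1}{m}$.*

(ii) *For the $t$ weights, Lebesgue almost every sample has at least $\binom{n-1}{m}$ solutions.*

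The values of $\nu$ excluded by this theorem are

$$\nu=\frac{n-m(n-p)}{n-m},\qquad m\text{ an integer},\quad 1\le m<\frac n{n-p}.\tag{3.2}$$

When $n\ge2p$, the only one is $\nu=p/(n-1)$. None of them can be included.

THEOREM 3.2. *Let $n\ge p+2$ and $0<\nu<1$, and suppose $\kappa$ is an integer. Put*

$$y_i=(t_i,t_i^2,\dots,t_i^p)',\qquad (t_1,\dots,t_n)=(-1,0,1,R,R^2,\dots,R^{n-3}).$$

*For all sufficiently large $R$, this sample is in general position and the $t$ equations have no solution.*

Thus, for $n\ge p+2$ and $0<\nu<1$, the $t$ equations are solvable for every sample in general position if and only if $\nu$ is not of the form (3.2). The count in Theorem 3.1(ii) is also attained when $n=p+2$.

THEOREM 3.3. *Let the sample consist of the $p+1$ vertices of a simplex and one interior point, and let $0<\nu<1$. The $t$ equations have exactly $\binom{p+1}{\lfloor\kappa\rfloor}$ solutions if $\kappa$ is not an integer, and none if it is.*

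For small $\nu$ this number is $\binom{p+1}{\lfloor (p+1)/2\rfloor}$, which grows exponentially with the dimension.

**4. The multivariate *t* *M*-estimates.** In this section the weights are (1.4) with $0<\nu<1$, and general position is no longer assumed.

CONDITION N. For every flat $H$, $P_n(H)<(1+\dim H)/(p+\nu)$.

THEOREM 4.1. *If the $t$ equations have a solution, then Condition* N *holds.*

This bound is smaller than (1.6) by $(1-\nu)(p-1-\dim H)/(p+\nu)$. For the mass of a single point, it tends to $1/p$ as $\nu\to0$, whereas (1.6) tends to 1.

The theorem has a converse. Put $z_i=(y_i',1)'$. A *projective image* of the sample is a sample $\tilde y_1,\dots,\tilde y_n$ such that each $(\tilde y_i',1)'$ is proportional to $Qz_i$, for a single nonsingular matrix $Q$. Every subset of observations spans a subspace of the same dimension in both samples. No condition on the dimensions, masses or incidences of flats can therefore distinguish them.

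THEOREM 4.2. *Suppose no flat is critical.*

(i) *The $t$ equations have a solution for some projective image of the sample if and only if Condition* N *holds.*

(ii) *If Condition* N *holds and all heavy flats lie in a common flat, then the $t$ likelihood of some projective image has a local maximum.*

Critical flats must be excluded here. For $p=1$, $n=3$ and $\nu=1/2$, any three distinct points satisfy Condition N, but they have no solution by Theorem 3.3.

The last result shows that both outcomes occur throughout the interval between (1.5) and Condition N, even if only one flat is heavy.

THEOREM 4.3. *Let $0\le k\le p-1$, and let $w$ be rational with*

$$\frac{k+\nu}{p+\nu}<w<\frac{k+1}{p+\nu}.$$

*There is a sample with a $k$-dimensional flat of mass $w$, and with all other flats satisfying* (1.5), *for which the $t$ equations have no solution. The $t$ likelihood of some projective image of this sample has a local maximum.*

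Hence, for each dimension of flat, (1.5) is the best sufficient threshold for solvability and Condition N is the best necessary one. The latter remains best if only local maxima of the likelihood are accepted as solutions.

**5. Proofs.** Write $\alpha=a/n$ and $\epsilon=1-\nu$, so that $n\alpha+\epsilon=p+1$. Three lemmas are needed.

LEMMA 5.1. *Under the hypotheses of Theorem* 2.1, *the solutions for all the weights $(1-t)u_j+tu_\nu$, $j=1,2$, $0\le t\le1$, lie in one compact subset of $\Theta$.*

PROOF. The location lies in the convex hull of the data, and the scatter is bounded because the weights are bounded. If the lemma fails, there are therefore solutions $(\mu_l,\Sigma_l)$, for parameters $t_l\to t$, converging to $(\mu,\Sigma)$ with $\operatorname{rank}\Sigma=k<p$.

Put $\xi_{il}=\Sigma_l^{-1/2}(y_i-\mu_l)$. Along a subsequence, $\xi_{il}\to\xi_i$ for $i$ in some set $S$, while $|\xi_{il}|\to\infty$ and $\xi_{il}/|\xi_{il}|\to\theta_i$ for $i\notin S$. Since $\Sigma_l^{1/2}\xi_{il}$ is bounded, $\theta_i\in\ker\Sigma$. Let $v_1,v_2$ be the weights at $t$. By Condition W, the equations pass to the limits

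$$\sum_{i\in S}v_1(|\xi_i|^2)\xi_i=0,\qquad I=A+B,\tag{5.1}$$

where

$$A=n^{-1}\sum_{i\in S}v_2(|\xi_i|^2)\xi_i\xi_i',\qquad B=\alpha\sum_{i\notin S}\theta_i\theta_i'.$$

The set $S$ is nonempty, since otherwise taking traces gives $p=a$. Let $H$ be the affine hull of $\{y_i:i\in S\}$. These points equal $\mu+\Sigma^{1/2}\xi_i$, so $\dim H\le k$. Any observation in $H$ is a fixed affine combination of them, and so its index is in $S$. Thus $P_n(H)=|S|/n$.

The $\xi_i$ satisfy every affine relation satisfied by the corresponding $y_i$. Their affine hull therefore has dimension at most $\dim H$, and by (5.1) it contains 0. Hence

$$\operatorname{rank}A\le\dim H\le k,\qquad\operatorname{rank}B\le p-k.$$

Since $A+B=I$, equality holds throughout. The matrix $B$ is the identity on $\ker A$, which has dimension $p-k$, so $\operatorname{tr}B=p-k$. But also $\operatorname{tr}B=a\{1-P_n(H)\}$. This gives $d(H)=0$, a contradiction. □

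For a probability vector $q$ with positive entries, define the leverages

$$h_i=q_iz_i'\Big(\sum_jq_jz_jz_j'\Big)^{-1}z_i.$$

They are unchanged if $q$ is rescaled. For $S\subset\{1,\dots,n\}$, let $r(S)$ be the rank of $\{z_i:i\in S\}$. Call $B$ a *basis* if $|B|=r(B)=p+1$, and let $z_B$ be the matrix with columns $z_i$, $i\in B$. The Cauchy–Binet formula gives

$$\Big|\sum_iq_iz_iz_i'\Big|=\sum_B\det(z_B)^2\prod_{i\in B}q_i.\tag{5.2}$$

By logarithmic differentiation, $h_i$ is the probability that $i\in B$ when $B$ is drawn with probability proportional to its term in (5.2). In particular,

$$\sum_{i\in S}h_i\le r(S),\qquad\sum_{i=1}^nh_i=p+1.\tag{5.3}$$

LEMMA 5.2. *The solutions of the $t$ equations correspond bijectively to the positive probability vectors $q$ satisfying*

$$h_i=\alpha+\epsilon q_i,\qquad i=1,\dots,n.\tag{5.4}$$

*The solution consists of the mean and covariance of the data under $q$, and $q_i=\alpha/(\nu+s_i)$.*

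PROOF. If $(\mu,\Sigma)$ are the mean and covariance under $q$, then $h_i=q_i(1+s_i)$. So (5.4) says that $q_i=u_\nu(s_i)/n$, which gives (1.1) and (1.2). Conversely, at a solution put $q_i=u_\nu(s_i)/n$. Multiplying (1.2) by $\Sigma^{-1}$ and taking traces gives $\sum q_is_i=p$. Since $\sum q_i(\nu+s_i)=p+\nu$, it follows that $\sum q_i=1$. Thus $(\mu,\Sigma)$ are the mean and covariance under $q$. □

For a nonzero vector $c\in[0,\infty)^n$, define

$$\Psi_c(x)=\log\Big|\sum_ie^{x_i}z_iz_i'\Big|-\epsilon\log\sum_ic_ie^{x_i}-\alpha\sum_ix_i.$$

Adding a constant to all coordinates leaves $\Psi_c$ unchanged, so we regard it as a function on $X=\{x:\sum x_i=0\}$. Its gradient has coordinates

$$h_i-\epsilon\frac{c_ie^{x_i}}{\sum_jc_je^{x_j}}-\alpha,\tag{5.5}$$

where the leverages are computed with $q_i\propto e^{x_i}$. For $c=\mathbf 1=(1,\dots,1)'$, the stationary points are exactly the solutions of (5.4).

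Let $\iota(S)$ be 1 if $c_i>0$ for some $i\in S$, and 0 otherwise. Put

$$d_c(S)=r(S)-\epsilon\iota(S)-\alpha|S|.$$

Let $\bar S$ be the set of $i$ such that $z_i$ is in the span of $\{z_j:j\in S\}$. We identify flats with the proper nonempty sets satisfying $S=\bar S$. On flats, $d_{\mathbf 1}=d$.

LEMMA 5.3. *Suppose $d_c$ vanishes on no flat. Then the zeros of $\nabla\Psi_c$ in $X$ form a compact set. The degree of $\nabla\Psi_c$ on a large ball is given by* (2.1), *computed from the flats with $d_c<0$. If there are no such flats, then $\Psi_c(x)\to\infty$ as $|x|\to\infty$ in $X$.*

PROOF. *Step 1.* By (5.2), $\Psi_c$ differs by a bounded amount from the positively homogeneous function

$$f(x)=\max_B\sum_{i\in B}x_i-\epsilon\max_{i:c_i>0}x_i-\alpha\sum_ix_i.$$

Up to a multiple of $\mathbf 1$, each $x$ has a unique representation $\sum_j\lambda_j\mathbf 1_{S_j}$, with $\lambda_j>0$ and with the $S_j$ forming a chain of proper nonempty sets. Successive extension of independent sets gives a basis with $|B\cap S_j|=r(S_j)$ for every $j$. Therefore

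$$f(x)=\sum_j\lambda_jd_c(S_j).\tag{5.6}$$

The order complex of a family of sets is the simplicial complex whose simplices are its chains. Shrink linearly to zero those $\lambda_j$ for which $d_c(S_j)\ge0$, and then rescale. This shows that $\{f<0\}$ is homotopy equivalent to the order complex of $\{S:d_c(S)<0\}$.

Now $d_c(\bar S)\le d_c(S)$, strictly if $S\ne\bar S$, and $d_c(\{1,\dots,n\})=0$. So $S\mapsto\bar S$ is a closure operator on this family. The order complex of a finite partially ordered set deformation retracts onto that of its image under a closure operator [Björner (1995), Section 10]. Thus $\{f<0\}$ is homotopy equivalent to the order complex $\Delta$ of the flats with $d_c<0$.

If $\Delta$ is empty, the same inequalities give $d_c(S)>0$ for every proper nonempty $S$. The last assertion of the lemma then follows from (5.6).

*Step 2.* We show that $|\nabla\Psi_c|$ is bounded away from 0 outside a compact set. Otherwise the gradient tends to 0 along a sequence tending to infinity in $X$. Along a subsequence there is a fixed proper nonempty $S$ with

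$$\min_{i\in S}x_i-\max_{i\notin S}x_i\to\infty.$$

If a basis has $|B\cap S|<r(S)$, one of its elements outside $S$ can be exchanged for an element of $S$. Its probability under (5.2) therefore tends to 0. Hence $\sum_{i\in S}h_i\to r(S)$, and summing (5.5) over $S$ gives $d_c(S)=0$.

If $i\in\bar S\setminus S$, then (5.3) applied to $\bar S$ gives $h_i\to0$. This is impossible, since the $i$th coordinate of (5.5) is at most $h_i-\alpha$. So $S$ is a flat on which $d_c$ vanishes, contrary to the hypothesis.

*Step 3.* Modify $\Psi_c$ on a compact set to obtain a Morse function $\Psi$. It has finitely many stationary points, its gradient has the same degree, and $|\Psi-f|\le K$ for some $K$. By Step 2 it satisfies the Palais–Smale condition.

Let $b$ exceed the absolute values of $\Psi$ at all stationary points, with $b>0$. Morse theory [Palais (1963)] then gives three facts. The set $\{\Psi\le b\}$ is a deformation retract of $X$. Inclusions among sublevel sets at levels at most $-b$ are homotopy equivalences. The sum of the signs of the Hessian determinants, which is the degree, equals the Euler characteristic of the pair $(\{\Psi\le b\},\{\Psi\le-b\})$.

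In the sequence

$$\{\Psi\le-b-3K\}\subset\{f\le-b-2K\}\subset\{\Psi\le-b-K\}\subset\{f\le-b\},$$

both composites of two consecutive inclusions are homotopy equivalences. The middle inclusion is therefore an isomorphism in homology. By homogeneity and Step 1, the low sublevel sets of $\Psi$ have the homology of $\Delta$. The degree is thus one minus the Euler characteristic of $\Delta$, which is (2.1). □

PROOF OF THEOREM 2.1. We use two properties of the fixed point index [Dold (1965)]. It is constant along a homotopy whose fixed points stay in a compact set. Also, for continuous maps $A$ and $B$ in opposite directions between open subsets of Euclidean spaces, $B\circ A$ and $A\circ B$ have the same index when their fixed point sets are compact.

Lemma 5.1 gives compactness and reduces the problem to the $t$ weights. For these, divide the scatter component of $T$ by $\bar u^{\,t}$, where $\bar u=\operatorname{ave}\{u_\nu(s_i)\}$ and $0\le t\le1$. At a fixed point, taking traces gives $\nu\bar u+p\bar u^{\,t}=\nu+p$, so $\bar u=1$. The fixed points therefore do not depend on $t$.

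At $t=1$ the map is $B\circ A$. Here $A(\mu,\Sigma)$ is the orthogonal projection on $X$ of the vector with coordinates $-\log(\nu+s_i)$, and $B(x)$ is the mean and covariance under $q_i\propto e^{x_i}$. Put $F=\nabla\Psi_{\mathbf 1}(x)$. At $B(x)$,

$$q_i(\nu+s_i)=h_i-\epsilon q_i=\alpha+F_i.$$

So $x-A(B(x))$ is the projection on $X$ of the vector with coordinates $\log(1+F_i/\alpha)$. It vanishes if $F=0$. Otherwise its inner product with $F\in X$ is $\sum F_i\log(1+F_i/\alpha)>0$.

The linear homotopy from $\mathrm{id}-A\circ B$ to $\nabla\Psi_{\mathbf 1}$ thus has a constant zero set. By Lemma 5.3, the index is $\chi$. □

PROOF OF THEOREM 3.1. (i) No flat is critical, and the heavy flats are the subsets of size at most $m$. The chains whose largest member is a given set of size $r$ contribute $(-1)^r$ to (2.1), by induction on $r$. Hence

$$\chi=\sum_{r=0}^m(-1)^r\binom nr=(-1)^m\binom{n-1}m.$$

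(ii) With $\xi_i=\Sigma^{-1/2}(y_i-\mu)$, the equations read $g=0$, where

$$g=\big(\operatorname{ave}\{u_\nu(|\xi_i|^2)\xi_i\},\ \operatorname{ave}\{u_\nu(|\xi_i|^2)\xi_i\xi_i'\}-I\big).$$

Suppose the derivative of $g$ with respect to the data is not onto. Then there is a nonzero pair $(b,B)$, with $B$ symmetric, such that each $\xi_i$ is a stationary point of

$$\xi\mapsto(\xi'B\xi+2\nu^{1/2}b'\xi)/(\nu+\xi'\xi).$$

This is a Rayleigh quotient, so each $(\xi_i',\nu^{1/2})'$ is an eigenvector of $\begin{pmatrix}B&b\\b'&0\end{pmatrix}$. A matrix of order $p+1$ with $p+2$ eigenvectors, any $p+1$ of which are independent, is scalar. This matrix is therefore zero, a contradiction.

Thus 0 is a regular value of $g$ as a function of $(\mu,\Sigma)$ and of samples in general position. By the parametric form of Sard's theorem, all solutions are nondegenerate for almost every sample. Now apply (2.2). □

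For the next two proofs, put $\gamma=1-\alpha=\epsilon/\kappa\in(0,1)$ and $\pi_i=\kappa q_i$. Then (5.4) becomes

$$1-h_i=\gamma(1-\pi_i),\qquad\sum_i\pi_i=\kappa.\tag{5.7}$$

For $n\ge p+2$ points in general position, $h_i<1$, and so $0<\pi_i<1$.

PROOF OF THEOREM 3.2. General position follows from the Vandermonde determinant. Suppose solutions exist along a sequence $R\to\infty$. We pass to subsequences as needed.

*Step 1.* Put $w_i=\pi_i/\gamma$, and give $\mathbb R^n$ the inner product $\sum w_if_ig_i$. Let $V$ be the space of vectors $(\phi(t_i))_{i\le n}$, where $\phi$ is a polynomial of degree at most $p$. Let $b_i$ be the projection of the $i$th coordinate vector on $V^\perp$. Then

$$\|b_i\|^2=w_i(1-h_i)=\Lambda(\pi_i),\qquad\sum_ib_i=0,$$

where $\Lambda$ is the extension of $x(1-x)$ from $[0,1]$ with period 1. The function $\Lambda$ is even and Lipschitz. It is also subadditive, being an increasing concave function of the distance to the nearest integer.

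Let $\sigma=\max_i\Lambda(\pi_i)$, and assume that every $\Lambda(\pi_i)/\sigma$ converges. Let $k\ge3$ be least such that $\Lambda(\pi_i)=o(\sigma)$ for all $i>k$. Since $\kappa$ is an integer, there is an integer $N$ with

$$\sum_{i\le k}\pi_i=N+o(\sigma),\qquad\Big\|\sum_{i\le k}b_i\Big\|=o(\sigma^{1/2}).\tag{5.8}$$

Put $r=\max(3,k-1)$, and divide all the $t_i$ by $t_r$, which leaves $V$ unchanged. Now $|t_i|\le1$ for $i\le r$, and $t_i\ge R$ for $i>r$.

*Step 2.* Consider the measure with mass $w_it_i^{2p}$ at $1/t_i$, for $i>r$. For $j<n-r$, let $Q_j$ be its monic orthogonal polynomial of degree $j$. For $j\ge n-r$, put $Q_j(\tau)=\tau^{j-n+r}\prod_{i>r}(\tau-1/t_i)$.

These polynomials are mutually orthogonal, and all their zeros lie in $[0,1/R]$. Each has least norm among monic polynomials of its degree. Comparison with $\tau Q_j$ shows that the norm of $Q_{j+1}$ is at most $1/R$ times that of $Q_j$.

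It follows that the polynomials $\phi_l(t)=t^pQ_{p-l}(1/t)$, $0\le l\le p$, form a basis that is orthogonal for the form $W(\phi)=\sum_{i>r}w_i\phi(t_i)^2$. With $W_l=W(\phi_l)$,

$$W_{l+1}\ge R^2W_l,\qquad\phi_l(t_i)=t_i^l+O(1/R)\quad(i\le r).\tag{5.9}$$

For $f\in\mathbb R^r$, put $G(f)=\|\sum_{i\le r}f_ib_i\|^2$. This is the squared distance from $(f,0)$ to $V$, so

$$G(f)=\min_g\Big[\sum_{i\le r}w_i\Big\{f_i-\sum_lg_l\phi_l(t_i)\Big\}^2+\sum_lW_lg_l^2\Big].\tag{5.10}$$

Taking $f_i=\phi_l(t_i)$ and using (5.9) gives

$$W_l^{1/2}\ge\Big\|\sum_{i\le r}t_i^lb_i\Big\|-o(\sigma^{1/2}).\tag{5.11}$$

*Step 3.* Let $G_j$ be the quadratic form obtained by requiring $g_l=0$ for $l>j$ in (5.10). We claim that if $W_j/\sigma$ is bounded away from 0, then uniformly in $f$,

$$G(f)\le G_j(f)\le\{1+o(1)\}G(f).\tag{5.12}$$

The first inequality is immediate. By (5.9), a minimizer in (5.10) satisfies $g_l^2\le G(f)/W_l=o(1)G(f)/\sigma$ for $l>j$. Let $\lambda$ be the largest eigenvalue of $G_j$ in the ordinary Euclidean norm. The triangle inequality for $G_j^{1/2}$ gives

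$$G_j(f)^{1/2}\le G(f)^{1/2}\{1+o(1)(\lambda/\sigma)^{1/2}\}.$$

For a unit eigenvector belonging to $\lambda$ we have $G(f)\le r\sigma$, so this inequality yields $\lambda=O(\sigma)$. Substituting back proves (5.12).

*Step 4.* Suppose $k\ge4$. Then $r=k-1$, and $\|b_k\|^2/\sigma$ has a positive limit. By (5.8) and (5.11), $W_0/\sigma$ is bounded away from 0, so (5.12) holds with $j=0$.

Write $\varphi_i=\phi_0(t_i)=1+o(1)$ and $Z=W_0+\sum_{i\le r}w_i\varphi_i^2$. Direct minimization gives

$$G_0(f)=\sum_{i\le r}w_if_i^2-Z^{-1}\Big(\sum_{i\le r}w_i\varphi_if_i\Big)^2.$$

Applying (5.12) to the coordinate vectors yields $w_i\varphi_i^2/Z=h_i+o(1)=\alpha+\gamma\pi_i+o(1)$. Put $\Pi=\sum_{i\le r}\pi_i$ and $\beta=(r-1)\alpha/\gamma>0$. Then

$$G_0(\varphi)=\frac{\Pi}{\gamma}\{1-r\alpha-\gamma\Pi+o(1)\}=\Pi\{1-\Pi-\beta+o(1)\}.$$

Since $G_0\ge0$, eventually $\Pi<1$ and $G(\varphi)\le(1-\beta/2)\Lambda(\Pi)$. But (5.8) shows that both $G(\varphi)$ and $\Lambda(\Pi)$ equal $\|b_k\|^2+o(\sigma)$. Their ratio tends to 1, a contradiction.

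*Step 5.* Suppose $k=r=3$, so that $(t_1,t_2,t_3)=(-1,0,1)$. If $W_1=o(\sigma)$, then (5.11) and (5.8) give $b_3=b_1+o(\sigma^{1/2})$ and $b_2=-2b_1+o(\sigma^{1/2})$. Hence $\Lambda(\pi_2)\sim\sigma$, while $\Lambda(\pi_1)\sim\Lambda(\pi_3)\sim\sigma/4$. This contradicts the inequality $\Lambda(\pi_2)\le\sum_{i\ne2}\Lambda(\pi_i)$, which follows from subadditivity and the integrality of $\kappa$.

We may therefore assume that (5.12) holds with $j=1$. By (5.9), there is a vector $v\to(1,-2,1)'$ with $\sum_{i\le3}v_i\phi_l(t_i)=0$ for $l=0,1$. Take $f_i$ proportional to $v_i/w_i$, normalized by $\sum_{i\le3}w_if_i^2=1$. Then $G_1(f)=1$, and so

$$G(f)\to1.\tag{5.13}$$

Since $\pi_1+\pi_2+\pi_3\ge\sigma$, the integer $N$ in (5.8) is positive. By the Cauchy–Schwarz inequality,

$$G(f)\le\sum_{i\le3}\|b_i\|^2/w_i=\gamma(3-N)+o(1).$$

So (5.13) forces $N=1$.

If one of $\pi_1,\pi_2,\pi_3$ were negligible relative to both the others, the unit vector $(w_i^{1/2}f_i)$ would tend to a signed coordinate vector. As $\|b_i\|^2/w_i\le\gamma<1$, this would contradict (5.13). The two smallest of these $\pi_i$ thus have a bounded ratio. They cannot both be $o(\sigma)$, since (5.8) would then make all three $\|b_i\|^2$ of order $o(\sigma)$. Hence $\pi_i/\sigma$ is bounded away from 0 for $i=1,2,3$.

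For $\{i,j,l\}=\{1,2,3\}$, (5.8) with $N=1$ gives

$$2\langle b_i,b_j\rangle=\Lambda(\pi_l)-\Lambda(\pi_i)-\Lambda(\pi_j)+o(\sigma)=-2\pi_i\pi_j+o(\sigma).$$

Consequently

$$G(f)=\sum_{i\le3}\pi_if_i^2-\Big(\sum_{i\le3}\pi_if_i\Big)^2+o(\sigma)\sum_{i\le3}f_i^2\le\gamma+o(1),$$

which again contradicts (5.13). □

PROOF OF THEOREM 3.3. Write the interior point as $y_n=\sum_{i<n}\lambda_iy_i$, with $\lambda_i>0$ and $\sum_{i<n}\lambda_i=1$, and put $\lambda_n=-1$. Up to scale, $\sum\lambda_iz_i=0$ is the only linear relation among the $z_i$. So the numbers $1-h_i$ are proportional to $\lambda_i^2/q_i$ and sum to 1. Since $\gamma(n-\kappa)=1$, (5.7) is equivalent to

$$\pi_i(1-\pi_i)=\lambda_i^2\pi_n(1-\pi_n)\quad(i<n),\qquad\sum_i\pi_i=\kappa,$$

with all $\pi_i\in(0,1)$.

Given $\pi_n=x$, the $i$th equation has two roots, $f_i(x)<\min(x,1-x)$ and $1-f_i(x)$. The function $f_i$ tends to 0 at both endpoints, and

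$$|f_i'(x)|=\lambda_i^2|1-2x|/\{1-2f_i(x)\}\le\lambda_i^2.$$

Choose the larger root for a specified set of $j$ indices. Because $\sum_{i<n}\lambda_i^2<1$, the sum $\sum_i\pi_i$ increases strictly from $j$ to $j+1$ as $x$ runs over $(0,1)$. This choice gives one solution if $j<\kappa<j+1$, and none otherwise. □

PROOF OF THEOREM 4.1. Sum (5.4) over the observations in $H$ and use (5.3). This gives $aP_n(H)<\sum_{y_i\in H}h_i\le1+\dim H$. □

PROOF OF THEOREM 4.2. Necessity in (i) follows from Theorem 4.1. Assume now that Condition N holds.

*Step 1.* Fix a flat $H$. Choose $e_0\in\mathbb R^{p+1}$ such that $e_0'z_i=0$ exactly when $y_i\in H$, and put $c_i(\delta)=(e_0'z_i+\delta)^2$.

For a flat $F\not\subset H$ we have $d_{c(0)}(F)=d(F)\ne0$. For $F\subset H$, Condition N gives $d_{c(0)}(F)=1+\dim F-aP_n(F)>0$. By Lemma 5.3, $\nabla\Psi_{c(0)}$ has degree $\chi_H$, the value of (2.1) computed from the heavy flats not contained in $H$.

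As $\delta\to0$, the function $\Psi_{c(\delta)}$ and its gradient converge uniformly on compact sets. So if $\chi_H\ne0$, then $\Psi_{c(\delta)}$ has a stationary point for all small $\delta>0$. If $H$ contains every heavy flat, then $\Psi_{c(0)}$ tends to infinity at infinity, and $\Psi_{c(\delta)}$ has a local minimum for all small $\delta>0$.

For small $\delta>0$, put $e=e_0+(0,\dots,0,\delta)'$, so that every $e'z_i\ne0$. Let $Q$ be nonsingular with last row $e'$, and define a projective image by $\tilde z_i=Qz_i/(e'z_i)$. Its function $\tilde\Psi_{\mathbf 1}$ satisfies

$$\tilde\Psi_{\mathbf 1}\{x+\log c(\delta)\}=\Psi_{c(\delta)}(x)+\text{constant},$$

where the logarithm is taken coordinatewise. Stationary points and local minima therefore transfer to $\tilde\Psi_{\mathbf 1}$.

*Step 2.* If $\chi\ne0$, part (i) follows from Theorem 2.1. Suppose $\chi=0$, so that heavy flats exist. For a heavy flat $F$, let $\omega(F)$ be the contribution to (2.1) of the chains with smallest member $F$. Then

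$$\chi_H=\chi-\sum_{F\subset H,\ F\text{ heavy}}\omega(F).$$

A maximal heavy flat has $\omega=-1$. We can therefore choose $H$ minimal among the heavy flats with $\omega\ne0$. For this choice $\chi_H=-\omega(H)\ne0$. Step 1 and Lemma 5.2 now prove (i).

*Step 3.* For (ii), it remains to show that, for any sample, a local minimum of $\Psi_{\mathbf 1}$ gives a local minimum of $L$. For $x\in\mathbb R^n$ and $\theta=(\mu,\Sigma)$, put

$$J(x,\theta)=\log|\Sigma|+\sum_i\{e^{x_i}(\nu+s_i)-\alpha x_i\}.$$

The minimum over $x$ is attained at $x_i(\theta)=\log\{\alpha/(\nu+s_i)\}$. It equals $2L(\theta)/n+K$ for a constant $K$. The minimum over $\theta$ equals $\Psi_{\mathbf 1}(x)+p+\nu(U-\log U)$, where $U=\sum e^{x_i}$. Hence

$$2L(\theta)/n+K\ge\Psi_{\mathbf 1}\{x(\theta)\}+p+\nu,$$

with equality at every solution, by Lemma 5.2. The assertion follows from the continuity of $x(\theta)$. □

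PROOF OF THEOREM 4.3. *Step 1.* Write $y=(y^{(1)},y^{(2)})\in\mathbb R^k\times\mathbb R^{p-k}$, and let $H=\{y^{(2)}=0\}$. Let $M$ be a large integer for which $wM^2/(1-w)$ is an integer. Choose $M$ points $(v_j,\theta_j)$ in general position in $\mathbb R^p$, with every $\theta_j\ne0$. The sample consists of the $M^2$ points

$$(v_j,M^{3l}\theta_j),\qquad1\le j,l\le M,$$

together with $wM^2/(1-w)$ points in general position within $H$. When $k=0$, the latter are all at the origin. Thus $P_n(H)=w$.

The points with a given $l$ are in general position, so any flat contains at most $pM$ of the points outside $H$. A flat not containing $H$ contains at most $k$ of the points in $H$, and so has mass $O(1/M)$. A flat strictly containing $H$ has $d\ge\nu+k+1-aw-O(1/M)$.

For large $M$, every flat other than $H$ therefore satisfies (1.5). No flat is critical and Condition N holds, so Theorem 4.2(ii) supplies the required projective image.

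*Step 2.* Suppose the sample itself has a solution, with probability vector $q$. Put

$$D=\sum_iq_iy_i^{(2)}y_i^{(2)\prime},\qquad\eta_i=D^{-1/2}y_i^{(2)},\qquad\bar\eta=\sum_iq_i\eta_i.$$

Then $\sum q_i|\eta_i|^2=p-k$. For each $j$, at most one $l$ gives a point with $|\eta_i|\in[1/M,M]$. Since $q_i\le\alpha/\nu\le a/(\nu M^2)$, these points have total $q$-mass at most $a/(\nu M)$. The points with $|\eta_i|>M$ have total $q$-mass at most $p/M^2$. By the Cauchy–Schwarz inequality,

$$|\bar\eta|\le M^{-1}+p^{1/2}\{a/(\nu M)+p/M^2\}^{1/2}\to0.$$

Leverages do not increase when regressors are deleted. With the regressors $(y^{(2)},1)$ alone, they sum to $p-k+1$, and a point of $H$ has leverage $q_i/(1-|\bar\eta|^2)$. Let $q_H$ be the $q$-mass of $H$. Comparing the leverages of the points outside $H$ gives

$$\sum_{y_i\in H}h_i\le k+q_H/(1-|\bar\eta|^2).$$

By (5.4), it follows that

$$aw\le k+q_H\{(1-|\bar\eta|^2)^{-1}-\epsilon\}\le k+\nu+o(1).$$

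Since $aw>k+\nu$, no solution exists when $M$ is large. □
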